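\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\newcommand{\F}{{\cal F}}
\newcommand{\HH}{{\cal H}}
\allowdisplaybreaks

\title{The value of regime foresight for selling at the ultimate maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a seller who aims at the ultimate maximum of a regime-switching geometric Brownian motion gains from knowing the future regimes. The regimes follow an irreducible finite Markov chain independent of the Brownian motion, and regret is the expected ratio of the maximum to the selling price. As the maturity $T$ grows, foresight divides the optimal regret by a factor which is bounded, of order $\sqrt T$, of order $T$, or exponential. We determine which case occurs for all drifts and volatilities, and express the exponential rates through Perron eigenvalues. By contrast, knowledge of the current regime is worth at most a bounded factor. When each drift lies between zero and the corresponding variance, we also find the growth rate of the regret under a look-ahead proportional to $T$.
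\end{abstract}

\section{Introduction}

The problem of stopping a Brownian motion near its ultimate maximum goes back to Graversen, Peskir and Shiryaev~\cite{gps}. For a geometric Brownian motion with drift $\mu$ and volatility $\sigma$ it was taken up by Shiryaev, Xu and Zhou~\cite{sxz} and by du Toit and Peskir~\cite{dutoit}. The latter minimized the expected ratio of the maximum to the selling price, called the regret below. They showed that one should sell at once if $\mu\le0$, at maturity if $\mu\ge\sigma^2$, and at a drawdown boundary otherwise. Exponential L\'evy prices are treated by Ano and Ivanov~\cite{ano} and, with an exponential horizon, by Mijatovi\'c, Pistorius and Mata~\cite{mpm}.

Liu and Privault~\cite{lp,lp2} let $\mu$ and $\sigma$ depend on an observed Markov chain, and studied the resulting regime-dependent selling boundaries. Their model has two independent sources of randomness, so one of them can be revealed in advance while the other stays unknown. This suggests the question of the present paper: what is a perfect forecast of the regimes worth to a seller who still cannot predict the Brownian motion?

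Comparisons with a better informed player are the subject of prophet inequalities, see Hill and Kertz~\cite{hk}. The closest question we know of is that of Ernst, Rogers and Zhou~\cite{erz}, whose seller sees the price itself a short time ahead. Merlis~\cite{merlis} gives Markov decision processes in which seeing the next transition improves the value exponentially. We are not aware of earlier results on regime foresight in the ultimate maximum problem, nor on the growth rate of the optimal regret, even for a single regime with $0<\mu<\sigma^2$.

We assume that the chain is finite and irreducible, with generator $Q$ and invariant law $\pi$. Let $V(T)$ be the optimal regret of \cite{lp} at maturity $T$, and let $W(T)$ be the optimal regret when the path of the chain is known from the start. Write $\lambda(f)$ for the Perron eigenvalue of $Q+\mathrm{diag}(f)$, and set
$$\Lambda_*:=\min\big(\lambda(\mu),\lambda(\sigma^2-\mu)\big).$$

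In Proposition~\ref{pV} we show that $V(T)$ is of order $1$, $T$ or $e^{\gamma T}$, with an explicit $\gamma>0$, according as $\Lambda_*$ is negative, zero or positive. This order is always attained by a rule that ignores the regimes.

In Proposition~\ref{pW} we identify the exponential rate of $W(T)$ as the positive part $\Gamma^+$ of a minimum over three real parameters. Proposition~\ref{pC} gives the exact order of $W(T)$ in the cases where $\Lambda_*>0$ and the two rates agree. These results lead in Proposition~\ref{pmain} to the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
 & coefficients & order of $V(T)/W(T)$\\
\hline
$\Lambda_*<0$ & all & $1$\\
$\Lambda_*=0$ & $\mu\equiv0$ or $\mu\equiv\sigma^2$ & $1$\\
 & all others & $T$\\
$\Lambda_*>0$ & $\mu$ constant, $\mu<\pi(\sigma^2)$ & $1$\\
 & $\mu$ constant, $\mu=\pi(\sigma^2)$ & $\sqrt T$\\
 & all others & $e^{(\gamma-\Gamma^+)T+o(T)}$, with $\gamma>\Gamma^+$\\
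\hline
\end{tabular}
\end{center}
Foresight can even turn an exponentially large regret into a bounded one, see Remark~\ref{rex}.

In Proposition~\ref{plook} we assume $0\le\mu\le\sigma^2$ and let the seller see the chain a time $\alpha T$ ahead. For nonconstant drift, the growth rate of the regret first decreases exactly linearly in $\alpha$, and it reaches the rate of full foresight at some $\alpha<1$.

Section~\ref{s2} sets up the problem. Sections~\ref{s3} and~\ref{s4} treat observed and foreseen regimes, and Section~\ref{s5} treats constant drift. Section~\ref{s6} compares the two sellers and ends with finite look-ahead. No property of the optimal boundaries is used.

\section{Problem formulation}\label{s2}

Let $(\beta_t)_{t\ge0}$ be a Markov chain on ${\cal M}=\{1,\ldots,m\}$, $m\ge1$, with irreducible generator $Q=(q_{ij})$ and a fixed initial state. Let $B$ be an independent standard Brownian motion, and let $(\F_t)$ be the filtration generated by $\beta$ and $B$. Given $\mu:{\cal M}\to\mathbb R$ and $\sigma:{\cal M}\to(0,\infty)$, the price solves
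$$dY_t=\mu(\beta_t)Y_t\,dt+\sigma(\beta_t)Y_t\,dB_t,\qquad Y_0=1.$$
Put $\hat Y_{s,t}:=\max_{s\le r\le t}Y_r$ and $X_t:=\hat Y_{0,t}/Y_t$. The regret of a selling time $\tau\in[0,T]$ is
$$R(\tau):=E\big[\hat Y_{0,T}/Y_\tau\big].$$
For $h\in[0,\infty]$, let $\F^h_t$ be generated by $\F_t$ and $(\beta_s)_{s\le t+h}$, and let $V^h(T)$ be the infimum of $R(\tau)$ over all $(\F_t^h)$-stopping times $\tau\le T$. We write
$$V(T):=V^0(T),\qquad W(T):=V^\infty(T),\qquad \HH_t:=\F^\infty_t.$$
Then $1\le W(T)\le V^h(T)\le V(T)$, and $V(T)$ is the value $V(0,1,\beta_0)$ of \cite{lp}.

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $T$, on time variables or on stopping times. We take $T\ge1$, and $x\asymp y$ means $cy\le x\le Cy$. For a function $f$ and a measure $n$ on ${\cal M}$, put $n(f):=\sum_jn_jf(j)$ and $I_f(s,t):=\int_s^tf(\beta_u)du$. Let
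$$A_t:=I_\mu(0,t),\qquad v_t:=I_{\sigma^2}(0,t),\qquad S_t:=v_t-A_t,\qquad N_t:=\int_0^t\sigma(\beta_u)dB_u,$$
so that $\log Y_t=A_t-v_t/2+N_t$.

We recall some standard facts, see Chapter~XI of \cite{asm}. The function $\lambda$ is analytic, convex and nondecreasing. It satisfies $\lambda(0)=0$ and $\lambda(f+x)=\lambda(f)+x$ for $x\in\mathbb R$. Its gradient at $0$ is $\pi$, so $\lambda(f)\ge\pi(f)$. If $\varphi_f>0$ is the right Perron eigenvector, then $\varphi_f(\beta_t)e^{I_f(0,t)-t\lambda(f)}$ is a martingale. Hence, uniformly for $f$ in a bounded set,
\begin{equation}\label{fk}
E\big[e^{I_f(s,t)}\mid\F_s\big]\asymp e^{(t-s)\lambda(f)},\qquad s\le t.
\end{equation}
The second derivative of $p\mapsto\lambda(pf)$ at $0$ is $\sum_{i,j}\pi_iq_{ij}(u(j)-u(i))^2$, where $Qu=\pi(f)-f$. For nonconstant $f$ this is positive, and therefore
\begin{equation}\label{strict}
\lambda(pf)<p\lambda(f),\qquad 0<p<1.
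\end{equation}

For $p\in\mathbb R$ define
$$\psi_p:=p\mu+\frac{p(p-1)}2\sigma^2,\qquad \Lambda(p):=\lambda(\psi_p),\qquad
M_t^{(p)}:=Y_t^pe^{-t\Lambda(p)}\frac{\varphi_{\psi_p}(\beta_t)}{\varphi_{\psi_p}(\beta_0)}.$$
Since $\min\sigma>0$, the function $\Lambda$ is strictly convex. Also $\Lambda(0)=0$ and $\Lambda_*=\min(\Lambda(1),\Lambda(-1))$. The martingale $M^{(p)}$ is the density process of a probability $P^{(p)}$ on the canonical space. Under $P^{(p)}$, the process $\beta$ is an irreducible chain and $B_t-p\int_0^t\sigma(\beta_u)du$ is an independent Brownian motion. Moreover $\log Y_t-t\Lambda'(p)$ is then the sum of a bounded process and a centered martingale of variance $O(t)$.

We use the G\"artner--Ellis theorem in the following form, see Theorem~2.3.6 of \cite{dz}. If $T^{-1}\log E[e^{T\langle z,\xi_T\rangle}]$ converges to a finite differentiable function of $z\in\mathbb R^d$, then $\xi_T$ satisfies the large deviation principle whose rate is the Legendre transform of that function. By \eqref{fk} this applies to the empirical measure of $\beta$, from any initial state. We denote its rate by $\lambda^*$. It is finite on probability vectors, because $\lambda(f)\ge\max_j(f(j)+q_{jj})$.

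The next lemma splits the regret into a past part $X_t$ and a future part
$$K_t:=E\big[\hat Y_{t,T}/Y_t\mid\HH_0\big].$$

\begin{lemma}\label{lbasic}
For every $(\HH_t)$-stopping time $\tau\le T$ we have
\begin{equation}\label{split}
E[X_\tau\vee K_\tau]\le R(\tau)\le E[X_\tau+K_\tau].
\end{equation}
In addition, for $0\le s\le t\le T$,
\begin{align}
e^{A_T-A_t}\le K_t&\le C\Big(1+\int_t^Te^{A_u-A_t}du\Big),\label{Kb}\\
E\big[\hat Y_{s,t}/Y_t\mid\HH_s\big]&\le C\Big(1+\int_s^te^{S_t-S_u}du\Big).\label{Xb}
\end{align}
\end{lemma}
\begin{Proof}
Given $\HH_0$, the process $\log Y$ has independent Gaussian increments, and
\begin{equation}\label{mom}
E\big[(Y_t/Y_s)^p\mid\HH_s\big]=e^{I_{\psi_p}(s,t)}.
\end{equation}
The strong Markov property of $B$ gives $E[\hat Y_{\tau,T}/Y_\tau\mid\HH_\tau]=K_\tau$, hence \eqref{split}. The lower bound in \eqref{Kb} follows from \eqref{mom} with $p=1$.

Given $\HH_0$, each exponential moment of the oscillation of $N$, or of $\log Y$, over an interval of length at most $1$ is bounded by a constant. To get the two upper bounds, cut the time range into such intervals, bound the maximum by the sum of the maxima over them, and apply \eqref{mom} with $p=\pm1$.
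\end{Proof}

For an $(\F_t)$-stopping time $\tau$ we have $E[K_\tau\mid\F_\tau]=G(\tau,1,\beta_\tau)$, where
$$G(t,1,j):=E\big[\hat Y_{t,T}/Y_t\mid\beta_t=j\big]$$
is the function of \cite{lp}. By \eqref{fk} and \eqref{Kb},
\begin{equation}\label{Gb}
ce^{\Lambda(1)(T-t)}\le G(t,1,j)\le C\Big(1+\int_0^{T-t}e^{\Lambda(1)u}du\Big).
\end{equation}

\section{Regret under observed regimes}\label{s3}

When $\Lambda_*>0$, the convex function $p\mapsto\Lambda(-p)-(1-p)\Lambda(1)$ is negative at $0$ and positive at $1$. We let $\theta\in(0,1)$ be its unique zero in that interval, and set
\begin{equation}\label{gamma}
\gamma:=\Lambda(-\theta)=(1-\theta)\Lambda(1)>0,\qquad
\tau^*:=\inf\big\{t\ge0:X_t\ge e^{\Lambda(1)(T-t)}\big\}\le T.
\end{equation}

\begin{prop}\label{pV}
The optimal regret has the following orders.
\begin{enumerate}[i)]
\item If $\Lambda_*<0$ then $V(T)\asymp\min(R(0),R(T))\asymp1$.
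\item If $\Lambda_*=0$ then $V(T)\asymp\min(R(0),R(T))\asymp T$.
\item If $\Lambda_*>0$ then $V(T)\asymp R(\tau^*)\asymp e^{\gamma T}$.
\end{enumerate}
\end{prop}
\begin{Proof}
By \eqref{fk}, \eqref{Xb} and \eqref{Gb},
$$\min(R(0),R(T))\le C\Big(1+\int_0^Te^{\Lambda_*u}du\Big).$$
This proves $(i)$ and the upper bound in $(ii)$. In the sequel $\tau\le T$ is any $(\F_t)$-stopping time.

\medskip\noindent
$(ii)$ By \eqref{split}, and since $V\ge1$, it suffices to show that
\begin{equation}\label{lin}
G(t,1,j)\ge c(T-t)-C\qquad\text{and}\qquad E[X_\tau]\ge cE[\tau]-C.
\end{equation}
Suppose that $\Lambda(1)=0$, so that $\Lambda'(0)<0<\Lambda'(1)$. The second bound follows from $X_\tau\ge-\log Y_\tau$ and optional sampling. For the first, changing measure at the hitting time of $y>1$ gives $P(\hat Y_{0,s}\ge y)\ge cy^{-1}P^{(1)}(\hat Y_{0,s}\ge y)$. Integrating in $y$ we get, from any initial state,
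$$E[\hat Y_{0,s}]\ge cE^{(1)}[\log\hat Y_{0,s}]\ge c\Lambda'(1)s-C.$$
Suppose now that $\Lambda(-1)=0$, so that $\Lambda'(0)>0$ and $\Lambda(1)>0$. The first bound in \eqref{lin} follows from \eqref{Gb}. Since $M_t^{(-1)}\asymp1/Y_t$, the second follows from
$$E\big[\hat Y_{0,\tau}M_\tau^{(-1)}\big]=1+E\Big[\int_0^\tau M_t^{(-1)}d\hat Y_{0,t}\Big]\ge cE[\log\hat Y_{0,\tau}]\ge c\Lambda'(0)E[\tau]-C.$$

\noindent
$(iii)$ We factor out a martingale, in the manner of Beibel and Lerche~\cite{bl}. We have
$$X_\tau+e^{\Lambda(1)(T-\tau)}\ge X_\tau^\theta e^{\gamma(T-\tau)}\ge Y_\tau^{-\theta}e^{\gamma(T-\tau)}\ge ce^{\gamma T}M_\tau^{(-\theta)}.$$
With \eqref{split} and \eqref{Gb} this gives $V(T)\ge ce^{\gamma T}$.

Conversely, $X_{\tau^*}=e^{\Lambda(1)(T-\tau^*)}$, so $R(\tau^*)\le CE[X_{\tau^*}]$, and
$$E[X_{\tau^*}]=e^{\gamma T}E\big[X_{\tau^*}^\theta e^{-\gamma\tau^*}\big]\le Ce^{\gamma T}E^{(-\theta)}\big[\hat Y_{0,T}^\theta\big].$$
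Convexity gives $\Lambda(1-\theta)\le\gamma$, hence $Y_t\le CM_t^{(1-\theta)}/M_t^{(-\theta)}$. This ratio is a positive $P^{(-\theta)}$-martingale, so $P^{(-\theta)}(\hat Y_{0,T}>y)\le C/y$. As $\theta<1$, we conclude that
\begin{equation}\label{Xtau}
E[X_{\tau^*}]\le Ce^{\gamma T}.
\end{equation}
\end{Proof}

\begin{remark}\rm
The rules $0$, $T$ and $\tau^*$ do not refer to the chain. Thus the regime-dependent strategy of \cite{lp} improves on them by a bounded factor only. For $m=1$ and $0<\mu<\sigma^2$, Relation~\eqref{gamma} reads $\theta(1+\theta)=2\mu/\sigma^2$ and $\gamma=(1-\theta)\mu$, which gives the growth of the value in \cite{dutoit}.
\end{remark}

\section{Regret under foreseen regimes}\label{s4}

For $p,a\in[0,1]$ and $0\le b\le(1-a)p$, put
\begin{equation}\label{fg}
f:=a\mu+(1-a)\psi_{-p},\qquad g:=\big(1-(1-a)p\big)\mu+b(\sigma^2-\mu),
\end{equation}
and define
\begin{equation}\label{Gamma}
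\Gamma:=\min_{p,a,b}\ \max\big(\lambda(f),\lambda(g)\big).
\end{equation}
The two functions correspond to two phases of the most costly scenario. During the first the price falls. During the second the regimes promise a rise which the Brownian motion does not deliver.

\begin{prop}\label{pW}
We have
$$\lim_{T\to\infty}\frac1T\log W(T)=\Gamma^+:=\max(\Gamma,0).$$
If $\Gamma<0$, then $W(T)$ is bounded in $T$.
\end{prop}
\begin{Proof}
$(i)$ Upper bounds. Let $f,g$ attain \eqref{Gamma}, let $\varepsilon>0$, and let $\zeta$ be the first time at which $A$ attains its maximum over $[0,T]$. Lemma~\ref{lrule} below shows that $W(T)\le CE[e^\Phi J]$, where
\begin{equation}\label{PhiJ}
\Phi:=\max_{0\le r\le s\le\zeta}\big(I_f(r,s)+I_g(s,\zeta)+\varepsilon(\zeta-r)\big),\qquad
J:=1+\int_\zeta^Te^{A_u-A_\zeta}du.
\end{equation}
We replace $r,s,\zeta$ by their integer parts $i\le j\le k$, sum over all values of these integers, and apply \eqref{fk} on successive intervals. Since $J\le1+T$, this gives $W(T)\le CT^4e^{(\Gamma+\varepsilon)^+T}$. Hence the upper limit of $T^{-1}\log W(T)$ is at most $\Gamma^+$.

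Suppose that $\Gamma<0$, and take $\varepsilon$ with $\Gamma+2\varepsilon<0$. Then $\pi(\mu)\ne0$, for otherwise $\lambda(g)\ge\pi(g)\ge0$.

If $\pi(\mu)>0$, choose $\eta>0$ with $\lambda(-\eta\mu)<0$. The definition of $\zeta$ gives $J\le(1+T-\zeta)e^{-\eta I_\mu(\zeta,T)}$, and the same summation yields
$$W(T)\le C\sum_{i\le j\le k\le T}e^{(\Gamma+\varepsilon)(k-i)}(1+T-k)e^{\lambda(-\eta\mu)(T-k)}\le C.$$

If $\pi(\mu)<0$, choose $\eta\in(0,1)$ with $\lambda(\eta\mu)<0$ and $\eta\max|\mu|\le\varepsilon$. As $A_\zeta\ge\max(A_u,0)$ for $u\le T$, we have $A_u-A_\zeta\le\eta A_u$, and so $J\le C\sum_{k\le l\le T}e^{\eta A_l}$ with $k=\lfloor\zeta\rfloor$. Therefore
$$W(T)\le C\sum_{0\le i\le j\le k\le l}e^{\lambda(\eta\mu)(i+l-k)+(\Gamma+2\varepsilon)(k-i)}<\infty,$$
and the last sum does not depend on $T$.

\medskip\noindent
$(ii)$ Lower bound from one scenario. For a nonnegative measure $n$ on ${\cal M}$ of mass $|n|$, extend $\lambda^*$ by $\lambda^*(n):=|n|\lambda^*(n/|n|)$ and $\lambda^*(0):=0$. This extension is convex. Let ${\cal K}$ be the convex set of triples $(n_1,n_2,y)$, where $n_1,n_2$ are nonnegative measures with $|n_1|+|n_2|=1$, and $0\le y\le n_1(\sigma^2)$. With the convention $0/0=0$, put
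$$H:=\frac{y^2}{2n_1(\sigma^2)},\qquad z:=y+n_1(\sigma^2/2-\mu),$$
and consider the four concave functions
$$w_0:=(n_1+n_2)(\mu),\quad w_1:=n_2(\mu)-H,\quad w_2:=z-H,\quad w_3:=z-H+n_2(\sigma^2-\mu).$$
We claim that
\begin{equation}\label{primal}
\liminf_{T\to\infty}\frac1T\log W(T)\ge w^*:=\sup_{\cal K}\Big(\min_iw_i-\lambda^*(n_1)-\lambda^*(n_2)\Big).
\end{equation}

Fix a point of ${\cal K}$, and set $t_1:=|n_1|T$ and $p:=y/n_1(\sigma^2)$. We apply Lemma~\ref{ldual} below with $p_t=p$ on $[0,t_1]$ and $p_t=1$ afterwards. Under $\tilde P:=L_T\cdot P$ the chain keeps its law. Given the chain, $\tilde N_t:=N_t+\int_0^tp_udv_u$ is a centered $\tilde P$-martingale of variance $O(T)$. In the notation of that lemma,
$$\log\frac{\underline U_t}{L_t}\ge
\begin{cases}
A_T-A_t-\frac{p^2}2v_t+p\tilde N_t,& t\le t_1,\\[3pt]
\big(p+\frac12-\frac{p^2}2\big)v_{t_1}-A_{t_1}+S_t-S_{t_1}-(1-p)\tilde N_{t_1},& t\ge t_1.
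\end{cases}$$

For $\phi\in\{\mu,\sigma^2\}$, consider the piecewise affine function with values $0$, $Tn_1(\phi)$, $T(n_1+n_2)(\phi)$ at times $0,t_1,T$. Let ${\cal E}$ be the event that both paths $I_\phi(0,\cdot)$ stay within $\varepsilon T$ of these functions, and that $\max_{t\le T}|\tilde N_t|\le\varepsilon T$. Cut $[0,t_1]$ and $[t_1,T]$ into a large fixed number of equal blocks, and apply the large deviation lower bound for the empirical measure on each block. Together with the Markov property and Doob's inequality, this gives
$$\liminf_{T\to\infty}\frac1T\log\tilde P({\cal E})\ge-\lambda^*(n_1)-\lambda^*(n_2).$$
On ${\cal E}$, the two lower bounds for $\log(\underline U_t/L_t)$ are within $C\varepsilon T$ of affine functions of $t$, where $C$ does not depend on $\varepsilon$. The end values of these affine functions are $Tw_0,Tw_1$ and $Tw_2,Tw_3$ respectively. Hence $W(T)\ge\tilde P({\cal E})e^{T\min_iw_i-C\varepsilon T}$, which proves \eqref{primal}.

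\medskip\noindent
$(iii)$ Identification. Let $\tilde w_i:=w_i-\lambda^*(n_1)-\lambda^*(n_2)$. The vectors of $\mathbb R^4$ that are dominated by $(\tilde w_0,\ldots,\tilde w_3)$ at some point of ${\cal K}$ form a convex set disjoint from $(w^*,\infty)^4$. By separation, there are nonnegative weights $a,a_1,a_2,b$ of sum $1$ such that
$$a\tilde w_0+a_1\tilde w_1+a_2\tilde w_2+b\tilde w_3\le w^*\qquad\text{on }{\cal K}.$$
Choose $p\in[0,1]$ with $(1-a)p=a_2+b$, and let $f,g$ now be given by \eqref{fg} for this triple $(p,a,b)$. At $y=pn_1(\sigma^2)$ we have $pz-H=n_1(\psi_{-p})$, so the inequality becomes
$$n_1(f)-\lambda^*(n_1)+n_2(g)-\lambda^*(n_2)\le w^*.$$
Taking $n_2=0$, then $n_1=0$, Legendre duality gives $w^*\ge\max(\lambda(f),\lambda(g))\ge\Gamma$. Since also $W\ge1$, the proof is complete.
\end{Proof}

It remains to prove the two lemmas used above. The first one constructs the selling rule.

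\begin{lemma}\label{lrule}
Let $f,g$ be as in \eqref{fg}, let $\varepsilon>0$, and define $\Phi,J$ by \eqref{PhiJ}. There is an $(\HH_t)$-stopping time $\tau\le\zeta$ such that $R(\tau)\le CE[e^\Phi J]$, where $C$ may depend on $\varepsilon$.
\end{lemma}
\begin{Proof}
Note that $\zeta$, $\Phi$ and $J$ are $\HH_0$-measurable. Put
$$L_p(s,t):=\Big(\frac{Y_s}{Y_t}\Big)^pe^{-I_{\psi_{-p}}(s,t)}=e^{-p(N_t-N_s)-p^2(v_t-v_s)/2}.$$
For $t\le\zeta$, define the continuous $(\HH_t)$-adapted processes
$$U_t:=X_t\vee e^{A_\zeta-A_t},\qquad
{\cal L}_t:=\max_{0\le r\le s\le t}e^{-\varepsilon(\zeta-r)}L_p(r,s)L_1(s,t).$$
We sell at
$$\tau:=\inf\{t\le\zeta:U_t\le e^\Phi{\cal L}_t\}.$$

\noindent
$(i)$ We show that this set is never empty. Let $r$ be a time at which $Y$ attains its maximum over $[0,\zeta]$, so that $X_t=Y_r/Y_t$ on $[r,\zeta]$. The function $\log X_t-(A_\zeta-A_t)$ is nonpositive at $r$ and nonnegative at $\zeta$, so it vanishes at some $s\in[r,\zeta]$. Then
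\begin{align*}
u_0&:=\log U_r=I_\mu(r,\zeta),\\
u_1&:=\log\frac{U_s}{L_p(r,s)}=I_{\psi_{-p}}(r,s)+(1-p)I_\mu(s,\zeta),\\
u_2&:=\log\frac{U_\zeta}{L_p(r,s)L_1(s,\zeta)}=u_1+I_{\sigma^2-\mu}(s,\zeta).
\end{align*}
By \eqref{fg}, we have the convex combination
$$au_0+(1-a-b)u_1+bu_2=I_f(r,s)+I_g(s,\zeta)\le\Phi-\varepsilon(\zeta-r).$$
So one of $u_0,u_1,u_2$ is at most $\Phi-\varepsilon(\zeta-r)$, and $U_t\le e^\Phi{\cal L}_t$ at the corresponding time $t\in\{r,s,\zeta\}$.

\medskip\noindent
$(ii)$ By \eqref{Kb} we have $X_t+K_t\le C(1+\zeta-t)JU_t$ for $t\le\zeta$. In view of \eqref{split}, it remains to check that
\begin{equation}\label{maxL}
E\Big[\max_{t\le\zeta}(1+\zeta-t){\cal L}_t\ \Big|\ \HH_0\Big]\le C.
\end{equation}
Cover $[0,\zeta]$ by the intervals $\Delta_i:=[(\zeta-i)^+,\zeta-i+1]$, $1\le i\le\zeta+1$. Fix $i\ge j\ge k$, and let $r\le s\le t$ range over $\Delta_i,\Delta_j,\Delta_k$ respectively. The product $L_p(r,s)L_1(s,t)$ factorizes over the intervals, and the factors are independent given $\HH_0$. Those coming from intervals other than $\Delta_i,\Delta_j,\Delta_k$ do not depend on $(r,s,t)$ and have conditional mean $1$. Each of the others is at most the exponential of twice the oscillation of $N$ on its interval.

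The supremum of the product therefore has conditional mean at most $C$. Summing over $i\ge j\ge k$, the left side of \eqref{maxL} is at most $C\sum_{i\ge1}i^2(1+i)e^{-\varepsilon(i-1)}<\infty$.
\end{Proof}

The second lemma is the elementary half of the multiplicative duality of Jamshidian~\cite{jam}, written for a minimization problem.

\begin{lemma}\label{ldual}
Let $(p_t)$ be an $(\HH_t)$-predictable process with values in $[0,1]$, and put
$$L_t:=\exp\Big(-\int_0^tp_udN_u-\frac12\int_0^tp_u^2dv_u\Big),\qquad \underline U_t:=Y_t^{-1}\vee e^{A_T-A_t}.$$
Then $W(T)\ge E\big[L_T\min_{t\le T}(\underline U_t/L_t)\big]$.
\end{lemma}
\begin{Proof}
The process $L$ is an $(\HH_t)$-martingale. By \eqref{split} and \eqref{Kb}, every $(\HH_t)$-stopping time $\tau\le T$ satisfies $R(\tau)\ge E[\underline U_\tau]=E[L_T\underline U_\tau/L_\tau]$.
\end{Proof}

\section{Constant drift}\label{s5}

When only the volatility switches, exponential rates may fail to separate the two sellers, and we need estimates up to constants.

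\begin{prop}\label{pC}
Assume that $\mu$ is constant and $\Lambda_*>0$.
\begin{enumerate}[i)]
\item If $\mu<\pi(\sigma^2)$ then $W(T)\asymp e^{\gamma T}$.
\item If $\mu=\pi(\sigma^2)$ then $W(T)\asymp T^{-1/2}e^{\gamma T}$.
\end{enumerate}
\end{prop}
\begin{Proof}
Here $\Lambda(1)=\mu>0$ and $\gamma=(1-\theta)\mu$. Put $\delta:=(1-\theta)/2$, and consider the nonincreasing functions
$$\chi_j(t):=E\Big[\exp\Big(\min_{s\le t}S_s\Big)\ \Big|\ \beta_0=j\Big].$$
By Lemma~\ref{lchi} below, it suffices to show that for large $T$,
\begin{equation}\label{chiW}
ce^{\gamma T}\min_j\chi_j(T)\le W(T)\le Ce^{\gamma T}\max_j\chi_j(\delta T)+Ce^{\gamma T/2}.
\end{equation}

\noindent
Upper bound. Wait until the time $\tau^*$ of \eqref{gamma}, then sell at the first time $\tau$ at which $S$ attains its minimum over $[\tau^*,T]$. This time is $\HH_{\tau^*}$-measurable, so it is an $(\HH_t)$-stopping time. We have
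$$X_\tau\le X_{\tau^*}Y_{\tau^*}/Y_\tau+\hat Y_{\tau^*,\tau}/Y_\tau.$$
By the strong Markov property of $B$, \eqref{Xb}, \eqref{mom} and the choice of $\tau$,
$$E[X_\tau\mid\HH_{\tau^*}]\le X_{\tau^*}e^{S_\tau-S_{\tau^*}}+CT.$$
By \eqref{Kb} we also have
$$K_\tau\le Ce^{\mu(T-\tau)}=CX_{\tau^*}e^{-\mu(\tau-\tau^*)}\le CX_{\tau^*}e^{S_\tau-S_{\tau^*}}.$$
Conditioning on $\F_{\tau^*}$ gives $R(\tau)\le CE[X_{\tau^*}\chi_{\beta_{\tau^*}}(T-\tau^*)]+CT$. On the event $\{T-\tau^*\le\delta T\}$ we have $X_{\tau^*}\le e^{\gamma T/2}$, and on its complement we use \eqref{Xtau}. This proves the upper bound in \eqref{chiW}.

\medskip\noindent
Lower bound. Let $Z_t:=\mu t-\log Y_t=v_t/2-N_t$, and consider the $(\F_t)$-stopping time $\rho:=\inf\{t:Z_t=\mu T\}$, at which $Y_\rho^{-1}=e^{\mu(T-\rho)}$. Apply Lemma~\ref{ldual} with $p_t=\theta$ for $t\le\rho$ and $p_t=1$ afterwards, and put $\Xi:=\min_{t\le\rho}L_\rho/L_t\le1$.

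On $\{\rho\le T\}$ we have $\underline U_t\ge Y_\rho^{-1}$ for $t\le\rho$, and $(Y_tL_t)^{-1}=(Y_\rho L_\rho)^{-1}e^{S_t-S_\rho}$ for $t\ge\rho$. On this event, therefore,
$$\min_{t\le T}\frac{\underline U_t}{L_t}\ge\frac{\Xi}{Y_\rho L_\rho}\exp\Big(\min_{\rho\le t\le T}(S_t-S_\rho)\Big).$$
We condition first on $\HH_\rho$, then on $\F_\rho$, and use $Y_\rho^{-1}=Y_\rho^{-\theta}e^{\gamma(T-\rho)}\ge ce^{\gamma T}M_\rho^{(-\theta)}$. This gives
$$W(T)\ge ce^{\gamma T}\min_j\chi_j(T)\ E^{(-\theta)}\big[\Xi\,{\bf1}_{\{\rho\le T\}}\big].$$
Since $\Lambda(-\theta)>\Lambda(0)$, we have $\Lambda'(-\theta)<0$. Hence $P^{(-\theta)}(\rho\le T)\ge P^{(-\theta)}(Y_T\le1)\to1$, and it remains to show that the laws of $1/\Xi$ under $P^{(-\theta)}$ are tight in $T$.

Under $P^{(-\theta)}$, and in the clock $v$, the process $Z$ is a Brownian motion with drift $\theta+1/2$. For $t\le\rho$ we have $\log L_t=\theta Z_t-\kappa v_t$, where $\kappa:=\theta(1+\theta)/2$. Let $\xi_k$ be the $v$-time between the first passages of $Z$ at $(\mu T-k)^+$ and at $(\mu T-k+1)^+$. Between these passages, $Z_\rho-Z_t\ge k-1$ and $v_\rho-v_t\le\xi_1+\cdots+\xi_k$. Thus
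$$\log\Xi\ge\inf_{k\ge1}\big(\theta(k-1)-\kappa(\xi_1+\cdots+\xi_k)\big).$$
The $\xi_k$ are independent. Each is stochastically dominated by the passage time over a unit distance, whose mean is $(\theta+1/2)^{-1}<\theta/\kappa$. By the law of large numbers, $\log\Xi$ stochastically dominates a finite random variable whose law does not depend on $T$.
\end{Proof}

The factor $T^{-1/2}$ comes from a classical fluctuation estimate, as it does for intermediately subcritical branching processes in a random environment~\cite{gkv}. We include a proof in our setting.

\begin{lemma}\label{lchi}
For $t\ge1$ and $j\in{\cal M}$, we have $\chi_j(t)\asymp1$ in case $(i)$ of Proposition~\ref{pC}, and $\chi_j(t)\asymp t^{-1/2}$ in case $(ii)$.
\end{lemma}
\begin{Proof}
In case $(i)$ we have $S_t\to\infty$ a.s., so $\min_{s\ge0}S_s$ is finite.

In case $(ii)$ the function $\sigma^2-\mu$ is centered, and it is nonzero because $\Lambda(-1)>0$. Solve $Qu=\mu-\sigma^2$. Then $\tilde S_t:=S_t+u(\beta_t)-u(\beta_0)$ is a martingale with bounded jumps, and we may replace $S$ by $\tilde S$. Its bracket is $I_w(0,t)$, where $w(i):=\sum_kq_{ik}(u(k)-u(i))^2$ and $\pi(w)>0$. The Poisson equation for $w$ gives $|E[\tilde S_\tau^2]-\pi(w)E[\tau]|\le C$ for all bounded stopping times $\tau$.

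Let $\tau$ now be the exit time of $\tilde S$ from $(-y,z)$, where $1\le y\le z$. Optional sampling gives
$$P(\tilde S_\tau\ge z)\asymp y/z,\qquad E[\tau]\le Cyz.$$
Taking $z=\sqrt t$ and using Markov's inequality, we get $P(\min_{s\le t}\tilde S_s>-y)\le Cy/\sqrt t$, a bound which is trivial for $y>\sqrt t$. Integration against $e^{-y}dy$ yields $\chi_j(t)\le Ct^{-1/2}$.

For the converse, take $y=1$ and $z=\max(1,\sqrt{2t\max w})$. After exiting above $z$, the martingale stays positive for a further time $t$ with probability at least $1/2$, by Doob's inequality. Hence $P(\min_{s\le t}\tilde S_s>-1)\ge ct^{-1/2}$.
\end{Proof}

\section{The value of foresight}\label{s6}

We can now answer the question of the introduction.

\begin{prop}\label{pmain}
For any irreducible $Q$ and any $\mu$ and $\sigma>0$, the following holds.
\begin{enumerate}[i)]
\item If $\Lambda_*<0$, or $\mu\equiv0$, or $\mu\equiv\sigma^2$, then $V(T)/W(T)\asymp1$.
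\item If $\Lambda_*=0$, $\mu\not\equiv0$ and $\mu\not\equiv\sigma^2$, then $V(T)/W(T)\asymp T$.
\item If $\Lambda_*>0$ and $\mu$ is constant, then $V(T)/W(T)\asymp1$ when $\mu<\pi(\sigma^2)$, and $V(T)/W(T)\asymp\sqrt T$ when $\mu=\pi(\sigma^2)$.
\item If $\Lambda_*>0$ and $\mu$ is either nonconstant or a constant larger than $\pi(\sigma^2)$, then
$$\lim_{T\to\infty}\frac1T\log\frac{V(T)}{W(T)}=\gamma-\Gamma^+>0.$$
\end{enumerate}
\end{prop}
\begin{Proof}
$(i)$ If $\Lambda_*<0$ then $1\le W\le V\le C$. If $\mu\equiv0$ or $\mu\equiv\sigma^2$, then $\Lambda_*=0$ and $V(T)\asymp T$. Given $\HH_0$, and in the clock $v$, the price is a geometric Brownian motion with volatility $1$, drift $0$ or $1$, and known maturity $v_T\ge cT$. Proposition~\ref{pV}$(ii)$ with $m=1$ then gives $W(T)\ge cT$.

\medskip\noindent
$(ii)$ By Propositions~\ref{pV} and~\ref{pW}, it suffices to show that $\Gamma<0$.

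If $\lambda(\mu)=0$, then $\mu$ is nonconstant. Take $a=1/2$, $b=0$ and $p>0$ small. Then $f$ is close to $\mu/2$ and $g=(1-p/2)\mu$, so $\lambda(f)$ and $\lambda(g)$ are negative by \eqref{strict}.

If $\lambda(\sigma^2-\mu)=0$, then $\sigma^2-\mu$ is nonconstant. Take $a=0$, $b=1/2$ and $p<1$ close to $1$. Then $\lambda(f)=\Lambda(-p)<0$ by strict convexity. Since $g$ is close to $(\sigma^2-\mu)/2$, we also have $\lambda(g)<0$ by \eqref{strict}.

\medskip\noindent
$(iii)$ This follows from Propositions~\ref{pV} and~\ref{pC}.

\medskip\noindent
$(iv)$ The limit follows from Propositions~\ref{pV} and~\ref{pW}, and we need to show that $\Gamma<\gamma$. Take $a=0$ and $p=\theta$. If $\mu$ is nonconstant, then $b=0$ gives $\lambda(g)<(1-\theta)\lambda(\mu)=\gamma$ by \eqref{strict}. If $\mu$ is a constant larger than $\pi(\sigma^2)$, then a small $b\in(0,\theta)$ gives $\lambda(g)=\gamma+\lambda(b(\sigma^2-\mu))<\gamma$. In both cases, decreasing $p$ slightly preserves $\lambda(g)<\gamma$ and makes $\lambda(f)=\Lambda(-p)\le p\gamma/\theta<\gamma$.
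\end{Proof}

\begin{remark}\label{rex}\rm
Take $m=2$, $q_{12}=q_{21}=1$, $\mu(1)=0.5$, $\mu(2)=-0.3$ and $\sigma\equiv0.2$. Each regime alone has bounded regret. With switching we find $\Lambda_*=\sqrt{1.16}-1.06>0$, so $V(T)$ grows exponentially. On the other hand, $(p,a,b)=(1,1/4,3/4)$ gives $f=g=3\sigma^2/4-\mu/2$ and $\Gamma\le\sqrt{1.04}-1.02<0$, so $W(T)$ is bounded.
\end{remark}

\subsubsection*{Finite look-ahead}

Finally we consider a seller who sees the chain a time $\alpha T$ ahead, under the condition $0\le\mu\le\sigma^2$. We leave out the cases $\mu\equiv0$ and $\mu\equiv\sigma^2$, where $V^h(T)\asymp T$ for every $h$ by the above. In all other cases $\Lambda_*>0$, since $\lambda(f)\ge\pi(f)$.

\begin{prop}\label{plook}
Assume that $0\le\mu(j)\le\sigma^2(j)$ for all $j\in{\cal M}$, with $\mu\not\equiv0$ and $\mu\not\equiv\sigma^2$. Then
\begin{equation}\label{two}
\gamma=\min_{0\le p\le1}\max\big(\Lambda(-p),(1-p)\lambda(\mu)\big),\qquad
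\Gamma=\min_{0\le p\le1}\max\big(\Lambda(-p),\lambda((1-p)\mu)\big)>0.
\end{equation}
For $\alpha\in[0,1]$ we have $\lim_{T\to\infty}T^{-1}\log V^{\alpha T}(T)=\max(\Gamma,\gamma_\alpha)$, where
$$\gamma_\alpha:=\min_{0\le p\le1}\Big(\alpha\lambda((1-p)\mu)+(1-\alpha)\max\big(\Lambda(-p),(1-p)\lambda(\mu)\big)\Big).$$
This limit equals $\gamma-\alpha\big(\gamma-\lambda((1-\theta)\mu)\big)$ for all sufficiently small $\alpha$, and it equals $\Gamma$ for all $\alpha\ge1-\Gamma/\Lambda(-1)$.
\end{prop}
\begin{Proof}
$(i)$ The convex function minimized in the first formula of \eqref{two} has left derivative $-\lambda(\mu)<0$ and right derivative $-\Lambda'(-\theta)>0$ at $\theta$, so its minimum is $\gamma$. For the second formula, put $p':=(1-a)p$ in \eqref{fg}. Our assumptions give $f\ge(1-a)\psi_{-p}\ge\psi_{-p'}$ and $g\ge(1-p')\mu$, so we may take $a=b=0$ in \eqref{Gamma}. The minimum is positive because $\Lambda(-1)>0$ and $\lambda((1-p)\mu)>0$ for $p<1$.

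\medskip\noindent
$(ii)$ Write ${\cal G}_t:=\F_t^{\alpha T}$, $\bar t:=\min(t+\alpha T,T)$ and
$$\tilde K_t:=\exp\big(A_{\bar t}-A_t+(T-\bar t)\lambda(\mu)\big).$$
Optional sampling of the $({\cal G}_t)$-martingale $\varphi_\mu(\beta_{\bar t})e^{A_{\bar t}-\bar t\lambda(\mu)}$ shows that
\begin{equation}\label{Kt}
E\big[e^{A_T-A_\tau}\mid{\cal G}_\tau\big]\asymp\tilde K_\tau
\end{equation}
for every $({\cal G}_t)$-stopping time $\tau\le T$. We show that $T^{-1}\log V^{\alpha T}(T)$ converges to $\ell^*:=\max_{u\in[0,1]}\min_{p\in[0,1]}\ell(u,p)$, where
$$\ell(u,p):=(1-u)\Lambda(-p)+(u\wedge\alpha)\lambda((1-p)\mu)+(u-\alpha)^+(1-p)\lambda(\mu).$$

For the lower bound, fix $u$ and let $t:=(1-u)T$. On $\{\tau\le t\}$ we have $K_\tau\ge e^{A_T-A_t}$, since $\mu\ge0$. On $\{\tau>t\}$ we have $E[X_\tau\mid\HH_t]\ge1/Y_t$, since $1/Y$ is an $(\HH_t)$-submartingale when $\mu\le\sigma^2$. By \eqref{split} and \eqref{Kt},
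$$R(\tau)\ge cE\big[Y_t^{-1}\wedge\tilde K_t\big].$$
By \eqref{fk} and \eqref{mom}, the G\"artner--Ellis theorem applies to $T^{-1}(-\log Y_t,\log\tilde K_t)$, with limiting function
$$(p,q)\longmapsto(1-u)\Lambda(-p)+(u\wedge\alpha)\lambda(q\mu)+(u-\alpha)^+q\lambda(\mu).$$
Let ${\cal I}$ be its Legendre transform. The large deviation lower bound, followed by the separation argument of Proposition~\ref{pW}, gives
$$\liminf_{T\to\infty}\frac1T\log V^{\alpha T}(T)\ge\sup_{x\in\mathbb R^2}\big(x_1\wedge x_2-{\cal I}(x)\big)\ge\min_{p\in[0,1]}\ell(u,p).$$

For the upper bound, let $\tau$ be the first time at which $X_t=\tilde K_t$. It exists because $X_0=1\le\tilde K_0$ and $\tilde K_T=1\le X_T$. As $A$ is nondecreasing, \eqref{split}, \eqref{Kb} and \eqref{Kt} give $R(\tau)\le CT\,E[X_\tau]$. For some $r\le\tau$ and all $p\in[0,1]$ we have $X_\tau=(Y_r/Y_\tau)^p\tilde K_\tau^{1-p}$.

Consider the event that $r$ and $\tau$ have integer parts $i\le k$. We bound the oscillations on unit intervals as in Lemma~\ref{lbasic} and use \eqref{fk}. For every $p\in[0,1]$, this event contributes to $E[X_\tau]$ at most
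$$C\exp\Big((k-i)\Lambda(-p)+(\bar k-k)\lambda((1-p)\mu)+(T-\bar k)(1-p)\lambda(\mu)\Big)\le Ce^{T\ell(u,p)},$$
where $u:=1-(k-i)/T$. The inequality holds because $uT\ge T-k$ and $\mu\ge0$. Minimizing over $p$ and summing over $i,k$, we obtain $R(\tau)\le CT^3e^{\ell^*T}$.

\medskip\noindent
$(iii)$ The function $\ell$ is convex in $p$, and affine in $u$ on $[\alpha,1]$. By the minimax theorem, the maximum of $\min_p\ell(u,p)$ over this interval is $\gamma_\alpha$. For $u\le\alpha$ we have $\min_p\ell(u,p)\le\Gamma$ by \eqref{two}, while $\ell^*\ge\Gamma$ because $V^{\alpha T}\ge W$. Thus $\ell^*=\max(\Gamma,\gamma_\alpha)$.

By the one-sided derivatives found in $(i)$, the minimum defining $\gamma_\alpha$ is attained at $p=\theta$ when $\alpha$ is small. For such $\alpha$ we may also assume $\gamma_\alpha\ge\Gamma$. Indeed, either $\mu$ is nonconstant and $\Gamma<\gamma$, or $\mu$ is constant and $\gamma_\alpha=\gamma=\Gamma$. Finally, the choice $p=1$ gives $\gamma_\alpha\le(1-\alpha)\Lambda(-1)$, which proves the last assertion.
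\end{Proof}

\end{document}
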